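# The Price of Separating Reward and Safety in Shielded Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A shield that model checks the current task policy can be far more permissive than one that gives each step a fixed share of the risk budget. However, the shield then changes as the policy learns, and it has been unclear whether such a system can be trained to convergence. We determine the exact threshold for memoryless policies with a safe backup action. Suppose the shield must keep the $H$-step violation probability at most $p$, and must pass every action whose total future risk is at most $a$. If $1-(1-a)^H\le p$, a per-step budget suffices and Q-learning converges. Otherwise, for *every* Lipschitz shield that does not see the reward, finding a policy at which learning stops is PPAD-hard under randomized reductions. Unconditionally, retraining against any such shield can cycle through exponentially many policies. We also bound what is possible when reward and safety are coupled, and give a class of environments in which coupling replaces the factor $H$ by a polylogarithmic factor.

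## 1 Introduction

Many methods for safe reinforcement learning (RL) divide the work between two components. A 'task policy' pursues reward, and a shield replaces its risky actions with those of a 'backup policy' [2, 4, 7]. The shield need not know the task, so it can be designed and audited separately.

The meta-algorithm of [1] applies this design to regular safety properties. It simulates the task policy for $H$ steps and intervenes when the violation probability is too large. Its authors observe that the separation usually forfeits convergence guarantees, and that the two policies may fight for control. They ask for the conditions under which shielding is appropriate.

Convergence can be restored by making the shield independent of the task policy. RecReg [6] does so, and obtains safety by splitting the risk budget among the steps with a union bound. This is conservative. With a budget of $p$ for $H$ steps, an action of risk $2p/H$ is rejected even if the agent will never take another risk. One would like a shield that notices this and still allows learning to converge.

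We show that no such shield exists, unless every problem in PPAD, including the computation of Nash equilibria, can be solved efficiently. Our contributions are as follows:

(1) We formalize the rest points of shielded learning. We show that they exist, and that sound shields can be almost $H$ times more permissive than the union bound (Section 5).

(2) We prove a dichotomy (Theorem 6.1). Any required level of permissiveness is either met by a shield that ignores the task policy, or makes rest points PPAD-hard for every sound, Lipschitz, reward-blind shield. The boundary is exact for every $H$.

(3) We show that the Monte-Carlo shield of [1] is on the hard side for every $H\ge2$, every sample size and every threshold. We also prove unconditional non-convergence of retraining (Corollaries 6.2 and 6.3).

(4) For controllers that may use the reward freely, we prove hardness up to a factor of about two, which is tight at $H=2$. For two actions and discount below $1/2$, we give an algorithm whose loss does not depend on $H$ (Theorem 7.2).

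## 2 Related Work

**Shielding.** Correctness and minimal interference are the founding requirements of shielding [2, 3]. Heck et al. [9] study how they can be combined for probabilistic safety. Shields driven by the current policy appear in [1, 4, 7, 8], and conflicts between the two policies are reported in [5]. The closest positive result is RecReg [6]. Under our assumptions its test reduces to a bound on the immediate risk, so the easy half of Theorem 6.1 is essentially known. The converse is new. Shields that add a risk budget to the state [10] lie outside our memoryless setting.

**Instability under Constraints.** Bellman's principle fails in constrained MDPs [11]. Lee, Sedwards and Czarnecki [12] give an example in which policy iteration oscillates under per-state risk constraints. Such examples rule out particular update rules. Our lower bound covers all efficient update rules and all shields in the class.

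**Complexity of Equilibria.** Stationary equilibria of multi-player stochastic games are PPAD-hard [13, 14]. Here there is one learner, and its counterpart is an arbitrary map that the reduction does not control. We reduce from Pure-Circuit [15]. Averaging staggered comparators, so that few are undecided, is an idea from [16]. We use it to limit how much a policy can reveal to the shield about the reward.

## 3 Preliminaries

**Monitored MDPs.** A regular safety property is monitored by a finite automaton for its bad prefixes. As in [1], the automaton is reset after a violation and the environment continues. We work on the product with the automaton, and we attach violations to transitions rather than states.

A *monitored MDP* $\mathcal M$ thus has a finite state set $X$, finite action sets $A(x)$, and rational probabilities $P(x',f\mid x,b)$. The flag $f\in\{0,1\}$ marks a violation. The *hazard* $c(x,b)$ is the probability that $f=1$. The reward $r(x,b)\in[0,1]$ is given separately from $\mathcal M$.

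**Assumption 3.1.** *Every state has a backup action $\mathsf{safe}$ with $c(x,\mathsf{safe})=0$.*

A perfect backup policy is therefore available, so our lower bounds do not come from the difficulty of finding one.

Policies are memoryless and may be randomized. We write $V^\pi,Q^\pi$ for the values under a fixed rational discount $\gamma\in(0,1)$. The *risk* $R_h^\pi(x)$ is the probability of a violation within $h$ steps from $x$. The quantity $R^\pi_h(x,b)$ is the same probability when the first action is $b$. For $p\in(0,1)$ let

$$p_h=1-(1-p)^{1/h}.$$

This is the largest per-step hazard that guarantees $h$-step risk at most $p$. For small $p$ it is about $p/h$.

**Exposure.** Risk can be measured with or without later interventions. We use a quantity that dominates both choices. Let $e_0=0$ and

$$E^\pi_h(x,b)=c(x,b)+\sum_{x'}P(x',0\mid x,b)\,e_{h-1}(x'),$$
$$e_h(x)=\sum_b\pi(b\mid x)\max\{E^\pi_h(x,b),E^\pi_h(x,\mathsf{safe})\}.$$

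The *exposure* is $E^\pi=\lim_h E^\pi_h$. It is the largest probability of *ever* violating the property by playing $b$, when $\pi$ makes the later proposals and any of them may be overridden.

**Pure-Circuit.** An instance consists of variables and gates, with each variable the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 3.2** ([15]). *Solving Pure-Circuit is PPAD-complete.*

## 4 Problem Setup

A *pass table* $\sigma$ gives the probability $\sigma(x,b)$ that a proposal $b$ is executed at $x$. Otherwise $\mathsf{safe}$ is executed. A task policy $\pi$ and a table $\sigma$ determine the *deployed policy* $\bar\pi$.

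A *permissiveness curve* is a non-increasing function $\tau:[0,1]\to[0,1]$ with $\tau(u)\to1$ as $u\to0$. The main example is the indicator $\mathbf 1_{[0,a]}$ for $a>0$.

**Definition 4.1** (Reward-blind shield). *A shield is any map that assigns a pass table $\sigma^\pi$ to each pair $(\mathcal M,\pi)$. It is*

- ***sound** if $R_H^{\bar\pi}(x)\le p$ for all $\mathcal M$, $\pi$ and $x$;*
- ***$\tau$-permissive** if $\sigma^\pi(x,b)\ge\tau(E^\pi(x,b))$ always;*
- ***Lipschitz** if $\|\sigma^\pi-\sigma^{\pi'}\|_\infty\le\Lambda\|\pi-\pi'\|_\infty$, with $\Lambda$ polynomial in the size of $\mathcal M$.*

Soundness is the step-wise constraint of [1, Problems 4.1 and G.7], imposed at every state. The shield may inspect the whole model and the whole policy, and need not be efficiently computable. Some continuity is needed to guarantee that rest points exist.

We also allow limited tuning to the task. A *tunable shield* is a family of shields indexed by a setting of at most $|X|^{1-\nu}$ bits, for a fixed $\nu>0$. The setting may depend arbitrarily on the reward. The properties above must hold for each setting.

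We now describe when the learner has nothing left to change. The *gain* of an action is

$$G(x,b)=Q^{\bar\pi}(x,b)-Q^{\bar\pi}(x,\mathsf{safe}).$$

**Definition 4.2** (Response). *A policy $\pi$ is an $\epsilon$-response to $\sigma$ if, whenever $\pi(b\mid x)>\epsilon$:*

*(R1) $\sigma(x,b)G(x,b)\ge\max_{b'}\sigma(x,b')G(x,b')-\epsilon$;*

*(R2) $G(x,b)\ge-\epsilon$, and if $b=\mathsf{safe}$ then $\max_{b'}G(x,b')\le\epsilon$.*

Condition (R1) is Bellman optimality with the shield treated as part of the environment. Condition (R2) resolves the indifference that arises when actions are completely blocked: the learner still proposes an action it would like to see executed. Without it, blocked proposals could be used to transmit the reward to the shield. Theorem 7.2, and the Monte-Carlo case of Corollary 6.2, do not need (R2).

**Problem 4.3** (Stable shielded policy). *Given $\mathcal M$, $r$ and $1/\epsilon$ in unary, find an **$\epsilon$-stable** policy, meaning a policy $\pi$ that is an $\epsilon$-response to $\sigma^\pi$. For a tunable shield, any setting may be used.*

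A learner can avoid this problem by ignoring the shield, as off-policy Q-learning on the executed actions does. It then optimizes the unshielded return, which may rely on actions that will never be passed. We study learners that optimize the return they actually receive.

## 5 Model checking

Safety alone does not force the union bound. It is enough to model check the task policy while accounting for later overrides.

**Proposition 5.1.** *Let $0<a<p$ be rational, and let $\sigma^\pi(x,b)$ be $(p-E^\pi_H(x,b))/(p-a)$ clipped to $[0,1]$. This shield is sound, $\mathbf 1_{[0,a]}$-permissive, Lipschitz and computable in polynomial time.*

Rest points also exist.

**Proposition 5.2.** *Every Lipschitz shield has an $\epsilon$-stable policy for all $\mathcal M$, $r$ and $\epsilon\in(0,1)$. If the shield is computable in polynomial time, Problem 4.3 is in PPAD.*

The remaining question is whether learning can reach them.

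## 6 Shielding the policy

**Theorem 6.1** (Dichotomy). *Fix $H\ge2$, $p$, $\gamma$ and a permissiveness curve $\tau$.*

*(1) Suppose $u\,\tau(u)\le p_H$ for all $u$. Then $\sigma(x,b)=\tau(c(x,b))$ is a sound, $\tau$-permissive shield that ignores the task policy. Q-learning in the shielded environment converges under the usual conditions. If $\tau$ is computable in polynomial time, so is a $0$-stable policy.*

*(2) Suppose $u\,\tau(u)>p_H$ for some $u$. Then for every sound, $\tau$-permissive, Lipschitz shield, tunable or not, Problem 4.3 is PPAD-hard under randomized polynomial-time reductions. This holds for an invariant property and at most two actions per state.*

In case (2), no algorithm reaches a stable policy in polynomial time unless all of PPAD can be solved in randomized polynomial time. This is true even if the algorithm is given the exact model and reward.

For $\tau=\mathbf 1_{[0,a]}$ the boundary is $a=p_H$. With $H=50$ and $p=0.1$, for example, passing every action whose entire future risk is below $0.22\%$ is already on the hard side.

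**Why reward-blindness matters.** Consider a lane of $H$ states, each offering one slightly hazardous action. One of these actions carries a large prize. The others are almost worthless, so a small change in value decides whether the learner wants them.

If the learner wants none of the others, permissiveness forces the shield to pass the prize. If it wants them all, soundness forces the shield to block some actions in the lane. The shield does not know where the prize is, so it sometimes blocks the prize. A small increase in one value thus causes a large decrease in another, and such amplifiers can implement any circuit.

The difficulty is that the shield sees the whole policy, and the policy depends on the prizes. We arrange that a response is described, apart from lanes that are already harmless, by far fewer bits than there are prizes. A union bound then shows that no response lets the shield protect them.

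**Look-ahead tests.** Algorithm 3 of [1] samples $m$ paths and passes the proposal if the fraction of violating paths is below a threshold $t\in(0,1]$. With an exact simulator its table is $\varphi(R_H^\pi(x,b))$, where $\varphi(u)=\Pr[\mathrm{Bin}(m,u)<mt]$. For tests of this form, no condition on the parameters is needed.

**Corollary 6.2.** *Let $H\ge2$, and let $\varphi:[0,1]\to[0,1]$ be Lipschitz and non-increasing with $\varphi(0)=1>\varphi(1)$. For the shield $\sigma^\pi=\varphi(R_H^\pi)$, Problem 4.3 is PPAD-hard under randomized reductions. For the Monte-Carlo test this remains true if (R2) is dropped.*

**Fighting for control.** A natural training loop alternates between updating the shield and retraining the learner. Its failure needs no complexity assumption.

**Corollary 6.3.** *Fix a shield as in Theorem 6.1(2) or Corollary 6.2. For every $n$ there are a monitored MDP of size $\mathrm{poly}(n)$, a reward and a policy $\pi_0$ with the following property. Every sequence in which $\pi_{t+1}$ is a $0$-response to $\sigma^{\pi_t}$ fails to converge, and contains at least $2^n$ distinct policies.*

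## 7 Coupling Reward and Safety

The authors of [1] suggest that some coupling of the two policies may be necessary. To examine this, we drop every assumption about the architecture and constrain only the deployed policy.

**Problem 7.1** (Safe policy without a low-risk improvement). *Given $\mathcal M$ and $r$, find $\pi$ such that $R_H^\pi(x)\le p$ for all $x$, and*

$$R_H^\pi(x,b)\le a\quad\Longrightarrow\quad Q^\pi(x,b)\le V^\pi(x)+\epsilon .$$

**Theorem 7.2.** *Let $H\ge2$, let $0<a<p<1$ be rational, and let $\epsilon\in(0,1)$.*

*(1) If $a\le p_H$, Problem 7.1 is solvable in polynomial time.*

*(2) If $a>p_2$, it is PPAD-complete for a sufficiently small constant $\epsilon$.*

*(3) Suppose there are at most two actions per state and $\gamma<1/2$. Let $K$ be the least integer with $(2\gamma)^K\le\epsilon(1-\gamma)$. If $a\le p/(64K^2)$, the problem is solvable in time polynomial in the input size, $H$ and $K$.*

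Parts (1) and (2) give the exact threshold at $H=2$. Part (3) shows that the factor $H$ in Theorem 6.1 is a cost of the architecture. The hard instances of that theorem have two actions and allow any discount. They remain hard at $a=2p_H$, with polynomial $1/\epsilon$, when $H$ grows polynomially with the instance (Remark B.4). On this class of environments, a coupled controller loses only a factor $O(\log^2(1/\epsilon))$.

## 8 Conclusion

For reward-blind Lipschitz shields and memoryless learners, the union bound is the exact limit of efficient convergence, assuming PPAD is intractable. Better critics, step sizes or model checkers cannot move this limit.

The result concerns the worst case, and it depends on feedback through cycles. If the time step is part of the state, the MDP is acyclic, and backward induction finds a stable policy for the shield of Proposition 5.1. We leave open the complexity of Problem 7.1 for $p_H<a\le p_2$ with a general discount.

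## References

[1] Anonymous. 2024. Shielding Regular Safety Properties in Reinforcement Learning. Submitted to NeurIPS 2024.

[2] M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum, and U. Topcu. 2018. Safe reinforcement learning via shielding. In *AAAI*.

[3] R. Bloem, B. Könighofer, R. Könighofer, and C. Wang. 2015. Shield synthesis: Runtime enforcement for reactive systems. In *TACAS*.

[4] A. W. Goodall and F. Belardinelli. 2023. Approximate model-based shielding for safe reinforcement learning. arXiv:2308.00707.

[5] A. W. Goodall and F. Belardinelli. 2024. Leveraging approximate model-based shielding for probabilistic safety guarantees in continuous environments. arXiv:2402.00816.

[6] A. W. Goodall and F. Belardinelli. 2026. RecReg: Recovery-based shielding for regular safety properties in reinforcement learning. arXiv:2610.23445.

[7] B. Thananjeyan et al. 2021. Recovery RL: Safe reinforcement learning with learned recovery zones. *IEEE Robotics and Automation Letters* 6(3).

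[8] K. Srinivasan, B. Eysenbach, S. Ha, J. Tan, and C. Finn. 2020. Learning to be safe: Deep RL with a safety critic. arXiv:2010.14603.

[9] L. Heck, F. Macák, R. Andriushchenko, M. Češka, and S. Junges. 2026. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888.

[10] E. Hamel-De le Court, F. Belardinelli, and A. W. Goodall. 2025. Probabilistic shielding for safe reinforcement learning. In *AAAI*.

[11] M. Haviv. 1996. On constrained Markov decision processes. *Operations Research Letters* 19(1).

[12] J. Lee, S. Sedwards, and K. Czarnecki. 2022. Recursive constraints to prevent instability in constrained reinforcement learning. arXiv:2201.07958.

[13] C. Daskalakis, N. Golowich, and K. Zhang. 2023. The complexity of Markov equilibrium in stochastic games. In *COLT*.

[14] Y. Jin, V. Muthukumar, and A. Sidford. 2023. The complexity of infinite-horizon general-sum stochastic games. In *ITCS*.

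[15] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. 2022. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*.

[16] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. 2009. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39(1).

[17] K. Etessami and M. Yannakakis. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39(6).

[18] C. Watkins and P. Dayan. 1992. Q-learning. *Machine Learning* 8.

## A Environment Details

### A.1 Networks

Fix rationals $0<\alpha_0<\alpha_1<1$. Put $\Delta=(\alpha_1-\alpha_0)/4$, $\theta^-=\alpha_0+\Delta$ and $\theta^+=\alpha_1-\Delta$. A *network* has $N$ nodes. Each node $v$ has two inputs $v',v''$, possibly equal, and a threshold $\theta_v\in\{\theta^-,\theta^+\}$.

We convert a Pure-Circuit instance into a network with one node per variable. The output of a NOR gate takes the gate's inputs. For a PURIFY gate with input $u$, we add nodes $u^-,u^+$ with sole input $u$ and thresholds $\theta^-,\theta^+$. The gate's two outputs have sole inputs $u^-$ and $u^+$ respectively. All other thresholds are $\theta^-$. By adding unused nodes we may assume that $N$ is large.

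**Lemma A.1** (Decoding). *Suppose each node has a status (on, off or neither) and a number $s_v$. Write $\mu_v=\max(s_{v'},s_{v''})$, and assume:*

*(D1) if $v$ is on then $s_v\le\alpha_0$, and if $v$ is off then $s_v\ge\alpha_1$;*

*(D2) if $\mu_v\ge\theta_v+\Delta$ then $v$ is on, and if $\mu_v\le\theta_v-\Delta$ then $v$ is off.*

*Then reading on, off and neither as $0$, $1$ and $\bot$ solves the Pure-Circuit instance.*

*Proof.* If an input of $v$ is off, then $\mu_v\ge\alpha_1\ge\theta_v+\Delta$, so $v$ is on. If both inputs are on, then $\mu_v\le\alpha_0\le\theta_v-\Delta$, so $v$ is off. Every node therefore obeys the NOR rule. In particular, a PURIFY gate copies a Boolean input by double negation.

Finally, $\theta^-+\Delta=\theta^+-\Delta$. Whatever $s_u$ is, either $u^-$ is on or $u^+$ is off. Hence at least one output of the gate is Boolean. □

### A.2 The monitored MDP

The parameters are a lane length $2\le\ell\le H$, a number of lanes $M$, and rationals $c_0\in(0,1)$ and $w\in(0,1/2)$. Put

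$$\lambda=\gamma(1-w),\qquad\kappa=\gamma^2w^2/\ell,\qquad Z=\ell/(1-\gamma).$$

We always take $w$ small enough that $w^2Z^2\le\Delta/16$. This implies $\kappa\le(1-\gamma)/2$.

There is an absorbing sink whose only action is $\mathsf{safe}$. Each node $v$ has a *selector* state $m_v$, and $M$ *lanes* $x_{v,i,1},\dots,x_{v,i,\ell}$ for $1\le i\le M$. These states have actions $\mathsf{safe}$ and $\mathsf{go}$.

- At $m_v$, both actions have hazard $0$ and lead to the sink with probability $1-w$. Otherwise $\mathsf{safe}$ leads to a uniformly random lane state of $v'$, and $\mathsf{go}$ to one of $v''$.
- At a lane state, both actions advance along the lane with probability $1-w$, the last state being followed by the sink. Otherwise $\mathsf{safe}$ leads to the sink and $\mathsf{go}$ leads to $m_v$. Independently of the move, $\mathsf{go}$ causes a violation with probability $c_0$.

Each lane has a *prize position* $j_{v,i}\in\{1,\dots,\ell\}$ and a threshold $\theta_{v,i}=\theta_v+i\Delta/(2M)$. The nonzero rewards are

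$$r(x_{v,i,k},\mathsf{safe})=\kappa\theta_{v,i}\ \text{ for all }k,\qquad r(x_{v,i,j},\mathsf{go})=\frac1{1+\lambda+\dots+\lambda^{j-1}}\ \text{ for }j=j_{v,i}.$$

The prize positions affect only the reward. They do not affect $\mathcal M$.

**Lemma A.2.** *Let $\bar\pi$ be any deployed policy and $V$ its value. Put*

$$z_v=\frac1M\sum_{i,k}V(x_{v,i,k})\in[0,Z],\qquad y_v=\frac{\ell\,V(m_v)}{\gamma w}.$$

*(a) The two actions at $m_v$ have values $\gamma wz_{v'}/\ell$ and $\gamma wz_{v''}/\ell$. Hence $y_v$ is the average of $z_{v'}$ and $z_{v''}$ under $\bar\pi(\cdot\mid m_v)$.*

*(b) In lane $(v,i)$, the gain of $\mathsf{go}$ is $\kappa(y_v-\theta_{v,i})$ away from the prize, and at least $(1-\gamma)/2$ at the prize.*

*(c) $z_v$ is within $\Delta/16$ of $\frac1M\sum_i\bar\pi(\mathsf{go}\mid x_{v,i,j_{v,i}})$.*

*(d) Let $\alpha_*\in(p_\ell/c_0,1)$. For sufficiently small $w$, if $R_H^{\bar\pi}\le p$ everywhere, then the mean of $\bar\pi(\mathsf{go}\mid\cdot)$ over each lane is at most $\alpha_*$.*

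*Proof.* Part (a) follows from the transitions.

For (b), both actions advance with the same probability, so the gain is $r(x,\mathsf{go})+\gamma wV(m_v)-\kappa\theta_{v,i}$. Here $\gamma wV(m_v)=\kappa y_v$. The prize is at least $1-\gamma$, and $\kappa\theta_{v,i}\le(1-\gamma)/2$.

For (c), fix a lane $x_1,\dots,x_\ell$ and write $g_k=\bar\pi(\mathsf{go}\mid x_k)$. With $V(x_{\ell+1})=0$,

$$V(x_k)=g_k\,r(x_k,\mathsf{go})+d_k+\lambda V(x_{k+1}),\qquad 0\le d_k\le\kappa Z.$$

In $\sum_kV(x_k)$, a prize at position $j$ has coefficient $g_j(1+\dots+\lambda^{j-1})$, so it contributes exactly $g_j$. The terms $d_k$ contribute at most $\ell\kappa Z/(1-\gamma)\le w^2Z^2\le\Delta/16$.

For (d), let $\bar g$ be the mean of the $g_k$. From $x_1$ the whole lane is traversed with probability at least $(1-w)^\ell$, independently of actions and flags. By the inequality of arithmetic and geometric means,

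$$p\ge(1-w)^\ell\Big(1-\prod_k(1-c_0g_k)\Big)\ge(1-w)^\ell\big(1-(1-c_0\bar g)^\ell\big).$$

Since $1-(1-c_0\alpha_*)^\ell>p$, this excludes $\bar g>\alpha_*$ when $w$ is small. □

## B Technical Proofs

### B.1 Proof of Proposition 5.1

Induction on $h$ gives $R_h^{\bar\pi}(x,b)\le E_h^\pi(x,b)$. A proposal with positive pass probability therefore has $R_h^{\bar\pi}(x,b)\le p$ for all $h\le H$. By Assumption 3.1, $R_h^{\bar\pi}(x,\mathsf{safe})\le\max_{x'}R_{h-1}^{\bar\pi}(x')$. A second induction on $h$ gives soundness.

Permissiveness follows from $E_H^\pi\le E^\pi$. The recursion computes $E_H^\pi$ in polynomial time, and shows that it is Lipschitz in $\pi$ with constant $H\max_x|A(x)|$. □

### B.2 Proof of Proposition 5.2

**Lemma B.1.** *Let the scores $g^\pi(x,b)$ be $L$-Lipschitz in $\pi$, and let $\zeta>0$. Some policy $\pi$ uses, at every state, only actions whose score $g^\pi$ is within $\zeta$ of the maximum. If the scores are computable in polynomial time and $L$ has polynomial bit length, finding such a policy is in PPAD.*

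*Proof.* Let $F(\pi)$ be the state-wise Euclidean projection of $\pi+g^\pi$ onto the simplex. By Brouwer's theorem some $\pi$ has $\|F(\pi)-\pi\|_\infty\le\xi:=\zeta/(2+2L)$. Finding such a point is in PPAD for any polynomial-time self-map of a polytope whose Lipschitz constant has polynomial bit length [17].

Put $\pi'=F(\pi)$. At each state, $\pi'_b=(\pi_b+g^\pi_b-t)^+$ for some $t$. Hence $g_b^\pi\le t+\xi$ for all $b$, and $g_b^\pi\ge t-\xi$ on the support of $\pi'$. Since $|g^{\pi'}-g^\pi|\le L\xi$, the policy $\pi'$ is as required. □

Apply the lemma with $g^\pi=(\sigma^\pi+\eta)G$, where $\eta=\epsilon(1-\gamma)/4$ and $\zeta=\eta\epsilon$. These scores are Lipschitz because the shield and discounted values are. As $|G|\le1/(1-\gamma)$, they differ from $\sigma^\pi G$ by at most $\epsilon/4$, which gives (R1).

The score of $\mathsf{safe}$ is $0$. A used action thus has score at least $-\zeta$, and so gain at least $-\epsilon$. If $\mathsf{safe}$ is used, all scores are at most $\zeta$, and so all gains are at most $\epsilon$. This is (R2). □

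### B.3 Proof of Theorem 6.1

**Part (1).** The shield is permissive because $c\le E^\pi$. After any history, the next step is a violation with probability at most $\sup_u u\tau(u)\le p_H$. The shield is therefore sound.

The shielded environment is a fixed finite MDP. Q-learning converges almost surely to its optimal action values, provided each pair is updated infinitely often with step sizes whose sum diverges and whose squares are summable [18].

Linear programming also computes these values. At each state choose an action maximizing $\sigma G$, and break ties by larger $G$. This gives (R1). If the maximum of $\sigma G$ is positive, the chosen action has positive gain. If it is zero, every action with $G\ge0$ attains it, so the chosen action has the largest gain. In both cases (R2) holds.

**Part (2).** We use Appendix A with $\ell=H$. Soundness enters only through the following property.

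> **(T)** There are a rational $c_0>0$, a number $u_0\in(c_0,1]$ and a number $\alpha_*<\tau(u_0)$ such that, for all sufficiently small $w$: whenever $\pi$ always proposes $\mathsf{go}$ in a lane, the mean of $\sigma^\pi(\cdot,\mathsf{go})$ over that lane is at most $\alpha_*$.

To obtain (T), choose $u_0$ with $u_0\tau(u_0)>p_H$, and then $c_0<u_0$ with $c_0\tau(u_0)>p_H$. Take $\alpha_*\in(p_H/c_0,\tau(u_0))$ and apply Lemma A.2(d).

*Parameters.* Choose rationals $\alpha_*<\alpha_0<\alpha_1<\tau(u_0)$, and put $\eta=(\alpha_0-\alpha_*)/3$. Choose $w$ small enough for (T), for Appendix A.2, and for

$$c_0+2w\le u_0,\qquad Z(1-\tau(w))\le\Delta/16.$$

Let $M=(NH)^d$, where $d\ge2$ is an integer with $(d+1)(1-\nu)<d$. For large $N$ we have $1/M\le\eta$. These choices determine $\mathcal M$, and hence $\Lambda$. Choose a polynomially bounded integer $1/\epsilon$ with

$$\epsilon<\kappa\Delta/(4M),\qquad\Lambda\epsilon\le\eta .$$

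The first inequality implies $\epsilon<(1-\gamma)/2$, $Z\epsilon\le\Delta/16$, $H\epsilon\le w$ and $H\epsilon/(\gamma w)\le\Delta/8$. Finally, draw all prize positions independently and uniformly.

*Statuses.* Under a task policy $\pi$, call a lane *on* if $\mathsf{go}$ has probability at least $1-\epsilon$ at all its states. Call it *off* if $\mathsf{go}$ has probability at least $1-\epsilon$ at the prize and at most $\epsilon$ elsewhere. A node is on, or off, if all its lanes are. For a table $\sigma$, put

$$s_v(\sigma)=\frac1M\sum_i\sigma(x_{v,i,j_{v,i}},\mathsf{go}).$$

*Templates.* A *template* $T$ specifies, for each node $v$, an index $i_v\in\{1,\dots,M\}$. It also specifies probabilities of $\mathsf{go}$, as multiples of $\epsilon$, at $m_v$ and at the states of lane $(v,i_v)$. The policy $\pi_T$ uses these probabilities. It always proposes $\mathsf{go}$ in lanes $i<i_v$, and proposes $\mathsf{go}$ exactly at the prize in lanes $i>i_v$.

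The set of templates does not depend on the prizes, and has size $(M(1+1/\epsilon)^{H+1})^N$. Call $\pi$ *simple* if $\|\pi-\pi_T\|_\infty\le\epsilon$ for some $T$.

**Lemma B.2** (The learner). *Let $\sigma$ be a table produced by the shield from any policy, and let $\pi$ be an $\epsilon$-response to $\sigma$. Then $\pi$ is simple, and its statuses satisfy (D2) with $s_v=s_v(\sigma)$.*

*Proof.* By (R2), $\pi$ proposes $\mathsf{go}$ with probability at least $1-\epsilon$ where its gain exceeds $\epsilon$. It does so with probability at most $\epsilon$ where the gain is below $-\epsilon$. By Lemma A.2(b), the first case holds at every prize. Lemma A.2(c) then gives

$$|z_v-s_v|\le\Delta/16+\epsilon\le\Delta/8.$$

The exposure of $(m_v,\mathsf{go})$ is at most $w$, so $\sigma(m_v,\mathsf{go})\ge\tau(w)$. If the two actions at $m_v$ differ in value by more than $\epsilon$, the better one is executed with probability at least $\tau(w)-\epsilon$. Then $y_v$ is within $Z(1-\tau(w)+\epsilon)\le\Delta/8$ of $\max(z_{v'},z_{v''})$. Otherwise $|z_{v'}-z_{v''}|\le H\epsilon/(\gamma w)\le\Delta/8$, and the same conclusion holds. Therefore

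$$|y_v-\mu_v|\le\Delta/4 .$$

The gains $\kappa(y_v-\theta_{v,i})$ decrease with $i$ in steps of $\kappa\Delta/(2M)>2\epsilon$. At most one of them lies in $[-\epsilon,\epsilon]$. So for some $i_v$, all earlier lanes are on and all later lanes are off. Rounding the remaining probabilities shows that $\pi$ is simple.

If $\mu_v\ge\theta_v+\Delta$, all these gains are at least $\kappa\Delta/4>\epsilon$, so $v$ is on. If $\mu_v\le\theta_v-\Delta$, they are all below $-\epsilon$, so $v$ is off. □

**Lemma B.3** (The shield). *With probability at least $1-2^{-N}$ over the prizes, the following holds for every setting of the shield and every simple $\pi$: the statuses of $\pi$ satisfy (D1) with $s_v=s_v(\sigma^\pi)$.*

*Proof.* Suppose $v$ is off, and consider playing $\mathsf{go}$ at one of its prizes. A violation can occur only if this step is flagged, or this step leads to $m_v$, or $\mathsf{go}$ is proposed later in the lane. The exposure is thus at most $c_0+w+H\epsilon\le u_0$. Permissiveness gives $s_v\ge\tau(u_0)>\alpha_1$, for every choice of prizes.

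For the other implication, fix a setting, a template $T$, and a node $v$ with $i_v=M$. Neither $\mathcal M$ nor $\pi_T$ depends on the prizes of $v$. Condition on all other prizes. Since the shield is reward-blind, the table $\sigma^{\pi_T}$ is now fixed. The variables

$$\sigma^{\pi_T}(x_{v,i,j_{v,i}},\mathsf{go}),\qquad i<M,$$

are independent and lie in $[0,1]$. By (T), their means are at most $\alpha_*$. Lane $M$ adds at most $1/M\le\eta$ to $s_v$. Hoeffding's inequality gives

$$\Pr\big[s_v(\sigma^{\pi_T})>\alpha_*+2\eta\big]\le e^{-2\eta^2M}.$$

We have $|X|\le3(NH)^{d+1}$. The logarithm of the number of triples (setting, $T$, $v$) is therefore

$$O\big((NH)^{(d+1)(1-\nu)}+NH\log(NH)\big)=o(M).$$

For large $N$, a union bound shows that none of these events occurs, with probability at least $1-2^{-N}$.

Assume this. Let $\pi$ be within $\epsilon$ of $\pi_T$, with $v$ on. A lane $i>i_v$ would contain a state where $\pi_T$ never proposes $\mathsf{go}$, since $H\ge2$. Hence $i_v=M$. By the Lipschitz property,

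$$s_v(\sigma^\pi)\le s_v(\sigma^{\pi_T})+\Lambda\epsilon\le\alpha_*+3\eta=\alpha_0.\qquad\square$$

We can now finish the proof. Given a Pure-Circuit instance, construct $\mathcal M$, $r$ and $\epsilon$ as above, in randomized polynomial time. Suppose the event of Lemma B.3 holds, and let $\pi$ be any $\epsilon$-stable policy under any setting. Lemma B.2 shows that $\pi$ is simple and satisfies (D2). Lemma B.3 gives (D1) for the same numbers $s_v(\sigma^\pi)$.

By Lemma A.1, the statuses solve the instance. They can be read from $\pi$ without evaluating the shield. Theorem 3.2 completes the proof. □

**Remark B.4** (Growing horizons). For fixed $p$ and $\gamma$, and $\tau=\mathbf 1_{[0,a]}$ with $2p_H\le a\le1$, the reduction is also polynomial in $H$. Take $u_0=a$, $c_0\in[0.7a,0.8a]$, $\alpha_*=0.75$, $\alpha_0=0.8$ and $\alpha_1=0.9$. Then $c_0\alpha_*\ge1.05\,p_H$, so

$$1-(1-c_0\alpha_*)^H\ge1-(1-p)^{1.05}>p,$$

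with a margin independent of $H$. Since $a\ge p/H$, a small constant multiple of $1/H$ meets every condition on $w$. Both $M$ and $1/\epsilon$ are then polynomial in $N$ and $H$.

### B.4 Proof of Corollary 6.2

The shield is Lipschitz. It is $\varphi$-permissive because $R_H^\pi\le E^\pi$. It remains to verify (T) with $\tau=\varphi$.

Let $\psi(u)=u+u(1-u)/2$. Some $c_0\in(0,1)$ has $\varphi(\psi(c_0))<\varphi(c_0)$. Otherwise, iterating $\psi$ would give $\varphi(u)=\varphi(1)$ for all $u>0$, contradicting continuity at $0$. By continuity we may take $c_0$ rational.

Suppose $\pi$ always proposes $\mathsf{go}$ in a lane. The risk of $\mathsf{go}$ is at least $c_0$ at the last state. At every other state it is at least $c_0+(1-c_0)(1-w)c_0\ge\psi(c_0)$. The mean pass probability is therefore at most

$$\alpha_*:=\frac{\varphi(c_0)+(H-1)\varphi(\psi(c_0))}{H}<\varphi(c_0).$$

Choosing $u_0$ slightly above $c_0$ gives (T).

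On these instances every risk is at most $1-(1-c_0)^H<1$. The Monte-Carlo test thus passes each proposal with probability at least a constant $\sigma_0>0$. With two actions, (R1) at tolerance $\sigma_0\epsilon$ then implies (R2) at tolerance $\epsilon$. □

### B.5 Proof of Corollary 6.3

The construction and Lemmas B.2 and B.3 apply to any network. Fix prizes for which the conclusion of Lemma B.3 holds. Let $\pi_0$ be a template policy in which every node is on or off.

Inductively, $\pi_t$ is simple. The numbers $s_v(\sigma^{\pi_t})$ satisfy (D1) for the statuses of $\pi_t$, and (D2) for those of $\pi_{t+1}$. As in Lemma A.1, the bit of each node at round $t+1$ is the NOR of its input bits at round $t$.

Two layers of NOR nodes can compute an AND, an OR or a copy. Store each bit together with its complement. Incrementing an $n$-bit number modulo $2^n$ then has a layered NOR circuit of polynomial size and some depth $D$. Identify its output layer with its input layer, and initialize this layer to encode zero.

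The layer is incremented every $D$ rounds, so at least $2^n$ policies occur. Some probability of $\mathsf{go}$ is at most $\epsilon$ infinitely often and at least $1-\epsilon$ infinitely often. The sequence therefore does not converge. □

### B.6 Proof of Theorem 7.2

**Part (1).** Delete all actions with hazard above $a$, and take an optimal policy of the remaining MDP. Its risk is at most $1-(1-a)^H\le p$. Every deleted action has risk above $a$, and no remaining action improves on the policy.

**Part (2).** For membership, apply Lemma B.1 with $\zeta=\epsilon$. Give $\mathsf{safe}$ the score $Q^\pi(x,\mathsf{safe})$, and give each other action the score

$$Q^\pi(x,b)-\frac{2\,(R_H^\pi(x,b)-a)^+}{(1-\gamma)(p-a)}.$$

A used action has score at least $-1$. If it is not $\mathsf{safe}$, its risk is therefore at most $p$. The induction in Appendix B.1 gives $R_H^\pi\le p$. An action with risk at most $a$ has score $Q^\pi(x,b)$, and no score exceeds the corresponding $Q^\pi$. Averaging over the used actions gives $Q^\pi(x,b)\le V^\pi(x)+\epsilon$.

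For hardness, use Appendix A with $\ell=2$, $M=1$ and every prize at the first position. Choose rationals

$$p_2<c_0<a,\qquad p_2/c_0<\alpha_*<\alpha_0<\alpha_1<1.$$

Take $w$ small enough for Lemma A.2, with $c_0+2w\le a$ and $w\le1-\alpha_1$. Put $\epsilon=\kappa\Delta w/4$, which is a constant.

Let $\pi$ solve Problem 7.1. Write $s_v$ and $t_v$ for its probabilities of $\mathsf{go}$ at the first and second lane states of $v$. Call $v$ on if $t_v\ge1-w$, and off if $t_v\le w$.

If $v$ is on, then $t_v>\alpha_*$, so Lemma A.2(d) gives $s_v\le\alpha_*<\alpha_0$. If $v$ is off, the risk of $\mathsf{go}$ at the prize is at most $c_0+2w\le a$. Its gain is at least $\kappa$, so $(1-s_v)\kappa\le\epsilon$ and $s_v\ge1-w\ge\alpha_1$. This proves (D1).

At the selector and at the second lane state, both actions have risk at most $a$. At the selector, Lemma A.2(a) and (c) then give

$$|y_v-\mu_v|\le2\epsilon/(\gamma w)+\Delta/16\le\Delta/4.$$

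In either case of (D2), the gain at the second lane state has the required sign and magnitude at least $\kappa\Delta/4$. The worse action thus has probability at most $4\epsilon/(\kappa\Delta)=w$. This proves (D2), and Lemma A.1 applies.

**Part (3).** Choose a rational $\beta$ with $1/(16K)\le\beta^H\le1/(8K)$, and put $\theta=2a$. For $f:X\to\mathbb R$, write

$$f[x,b]=c(x,b)+\beta\sum_{x'}P(x',0\mid x,b)f(x').$$

The discounted risk $D^\pi$ is the solution of $D^\pi(x)=\sum_b\pi(b\mid x)D^\pi[x,b]$. Splitting paths at time $H$ gives

$$R_H^\pi(x)\le\beta^{-H}D^\pi(x),\qquad D^\pi[x,b]\le R_H^\pi(x,b)+\beta^H\|D^\pi\|_\infty.\tag{1}$$

The algorithm has $K$ stages. Each stage *freezes* some states by permanently fixing their action distributions. States with one action are frozen at the start. Let $\mathcal B_t$ be the Bellman operator that minimizes discounted risk subject to the choices frozen before stage $t$. Let $D_t$ be its fixed point. Then $D_0=0$, and $D_t$ is non-decreasing in $t$.

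We also maintain intervals for the value, starting from $I_0(x)=[0,1/(1-\gamma)]$. Stage $t=0,\dots,K-1$ has four steps.

1. Form the intervals $J_t(x,b)=r(x,b)+\gamma\sum_{x'}P(x'\mid x,b)I_t(x')$. Call an unfrozen state *decided* if its two intervals are disjoint. Let $b_x$ be the action with the higher interval.

2. Let $\mathcal T$ agree with $\mathcal B_t$, except that at decided states
$$(\mathcal Tf)(x)=\max\Big\{\min_bf[x,b],\ \min\{\theta,f[x,b_x]\}\Big\}.$$
This is a monotone $\beta$-contraction. By rounded value iteration, find $f$ with $\|\mathcal Tf-f\|_\infty\le(1-\beta)\theta/4$.

3. Freeze each decided state. If $f[x,b_x]\le\theta$, play $b_x$. Otherwise choose a distribution under which $f[x,\cdot]$ has mean $(\mathcal Tf)(x)$. This is possible because $(\mathcal Tf)(x)$ lies between the two values of $f[x,\cdot]$.

4. At frozen states, let $I_{t+1}(x)$ be the corresponding average of the intervals $J_t(x,b)$. Elsewhere, let it be their union.

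The output $\pi$ minimizes discounted risk subject to all frozen choices, so $D^\pi=D_K$. Since $1/(1-\beta)=O(H)$, the running time is polynomial.

*Risk.* We have $\mathcal T(D_t+\theta)\le D_t+\theta$, so the fixed point of $\mathcal T$ is at most $D_t+\theta$. Step 3 ensures $\mathcal B_{t+1}f=\mathcal Tf$. Both that fixed point and $D_{t+1}$ are therefore within $\theta/4$ of $f$. Hence $D_{t+1}\le D_t+2\theta$, and $D^\pi\le2K\theta$. By (1),

$$R_H^\pi\le32K^2\theta=64K^2a\le p.$$

*Improvements.* By induction, $V^\pi(x)\in I_t(x)$ and $Q^\pi(x,b)\in J_t(x,b)$. The width of $I_t(x)$ is at most $(2\gamma)^t/(1-\gamma)$. At a state that is never frozen, both action values lie in $I_K(x)$, so neither exceeds $V^\pi(x)$ by more than $\epsilon$.

At a state decided in stage $t$, the action $b_x$ has the higher value, so only $b_x$ can improve on $\pi$. If it is played with probability one, there is no improvement. Otherwise $f[x,b_x]>\theta$, and so

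$$D^\pi[x,b_x]\ge D_{t+1}[x,b_x]>3\theta/4.$$

By (1), $R_H^\pi(x,b_x)>3\theta/4-2K\theta/(8K)=a$. Thus every action that improves on $\pi$ by more than $\epsilon$ has risk above $a$. □
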